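# A Quasi-Polynomial Bound for Eigenvalue Iterations Based on Boundedly Invertible Convergent Splittings

Claude

*Autonomous unpublished manuscript*

Ruhe's iteration for the smallest eigenvalue of a symmetric definite pencil of order $n$ is studied without his assumption that the first Rayleigh quotient is below the second eigenvalue. The splittings may be nonsymmetric and may change at every step. They must be prescribed in advance, be affine in the shift, and satisfy his convergence condition, and both parts must have bounded norms and bounded inverses. From a random start in the level set where these conditions hold, the region of linear convergence to the smallest eigenvalue is reached, with high probability, in $\exp(c\log^3(n/g))$ steps. Here $g$ is the least relative gap between distinct eigenvalues, and $c$ depends only on the bounds for the splittings. SOR with $\omega\ne1$ and damped nonsymmetric preconditioning serve as examples.

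## 1. Introduction

We seek the smallest eigenvalue of

$$(A-\lambda B)x=0, \tag{1.1}$$

where $A$ and $B$ are real symmetric matrices of order $n$ and $B$ is positive definite. The eigenvalues are $\lambda_1\le\dots\le\lambda_n$, with $\lambda_1<\lambda_n$, and the Rayleigh quotient is $\mu(x)=(Ax,x)/(Bx,x)$.

Ruhe [13], extending his work on SOR [12], considered the iteration

$$x_{s+1}=V_s^{-1}H_sx_s,\qquad A-\mu_sB=V_s-H_s,\qquad \mu_s=\mu(x_s). \tag{1.2}$$

His Theorem 1 assumes that the $V_s$ are bounded and that the symmetric parts of $V_s+H_s$ are uniformly positive definite. It shows that $\mu_s$ decreases and that the residuals tend to zero. The limit is identified as $\lambda_1$ when $\lambda_1$ is simple and $\mu_1<\lambda_2$.

The restriction on the start is also present in the sharp estimate of Knyazev and Neymeyr [9] for preconditioned inverse iteration. That estimate extends to nonsymmetric preconditioners [2], but above $\lambda_2$ it only describes the approach to the next eigenvalue below $\mu_s$. Alimisis, Kressner, Shao and Vandereycken [1] replace $\mu_1<\lambda_2$ by an angle condition, for a variant with a fixed positive definite preconditioner. In practice a random start usually suffices, although the iterates have to pass the higher eigenvectors, which are saddle points of $\mu$ [8].

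Stable manifold arguments show that many first order methods avoid saddle points from almost every start [10], including some that change from step to step [11]. They give no count of steps. For general functions, gradient descent from a random start can need a time exponential in the number of saddle points [5], and the usual remedy is to add noise [7].

Here we bound the number of steps of (1.2) itself, with no noise, symmetry or commutativity. Treating the eigenvalues one at a time costs a factor polynomial in $n/g$ for each of them, which is exponential in all. Our main point is that many eigenvalues can be passed at the price of one such factor, so that $O(\log n\,\log(2/g))$ factors suffice. We know of no earlier subexponential bound for this class of iterations.

Section 2 states the theorem. Section 3 estimates how long the Rayleigh quotient can remain in an interval, and Section 4 combines these estimates. Section 5 gives examples.

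## 2. Formulation of the Algorithms

A congruence transformation, a shift and a scaling reduce (1.1) to

$$B=I,\qquad A=\operatorname{diag}(\lambda_i),\qquad 0=\lambda_1\le\dots\le\lambda_n=1 .$$

We transform the splittings in the same way and use Euclidean norms in these coordinates. The matrix $C(\mu)=A-\mu I$ has norm at most one for $0\le\mu\le1$.

As in [13, Section 3], the splittings are affine in the shift, but we let them depend on $s$:

$$V_s(\mu)=V_{A,s}-\mu V_{B,s},\qquad H_s(\mu)=V_s(\mu)-C(\mu).$$

The matrices $V_{A,s}$ and $V_{B,s}$ are arbitrary, but are fixed before the starting vector is drawn. The iteration is

$$x_{s+1}=F_s(x_s)=x_s-p_s,\qquad V_s(\mu_s)p_s=C(\mu_s)x_s. \tag{2.1}$$

Fix a level $\bar\mu\in(0,1]$ and a constant $L\ge1$, and put $\Omega=\{x\ne0:\mu(x)\le\bar\mu\}$. We assume throughout that, for all $s$ and all $\mu\in[0,\bar\mu]$, the matrix $V=V_s(\mu)$ is nonsingular and

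$$S:=V+V^T-C(\mu)\ge L^{-1}I,\qquad \|V\|\le L,\qquad \|V_{B,s}\|\le L. \tag{2.2}$$

Since $S$ is the symmetric part of $V+H$, the first two conditions are Ruhe's. For the count of steps we also assume, on the same range,

$$\|V_s(\mu)^{-1}\|\le L,\qquad \|H_s(\mu)^{-1}\|\le L. \tag{2.3}$$

Let $m$ be the number of eigenvalues in $[0,\bar\mu]$ counted with multiplicity, and $m_0$ the number of distinct ones. Put

$$g=\min\{\lambda_{i+1}-\lambda_i:\ \lambda_i\le\bar\mu,\ \lambda_i<\lambda_{i+1}\}.$$

Multiple eigenvalues are allowed everywhere, also at $\lambda_1$.

Let $\sigma$ be the uniform probability measure on the unit ball. For a cone $X$, the number $\sigma(X)$ is the probability that a standard Gaussian vector lies in $X$. The letter $c$ denotes positive constants that depend only on $L$.

**Theorem 1.** *Assume (2.2).*

*(a) For every $x_1\in\Omega$ the vectors $x_s$ converge to an eigenvector. If $\mu_s\le g/2$, then $\mu_{s+1}\le(1-g/(8L^3))\mu_s$.*

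*(b) If every $H_s(0)$ is nonsingular, then the limit belongs to $\lambda_1$ for almost every $x_1\in\Omega$.*

*(c) If (2.3) holds, then*

$$\sigma\{x_1\in\Omega:\ \mu_{N+1}>g/2\}\le e^{-N/T}\qquad\text{for all }N\ge T, \tag{2.4}$$

*where*

$$T=(n/g)^{\,c\min\{m_0,\ \log(2m)\log(2/g)\}}. \tag{2.5}$$

*In particular $T\le\exp(c\log^3(n/g))$.*

Part (c) is the main result. To apply it, let $x_1\in\Omega$ be random, with $\Pr(x_1\in X)\le e^\beta\sigma(X)$ for all measurable cones $X$. By (a) and (c), the eigenvalue error is at most $\epsilon$ with probability at least $1-\delta$ after

$$\lceil T(1+\beta+\log(1/\delta))\rceil+\lceil 8L^3g^{-1}\log(1/\epsilon)\rceil \tag{2.6}$$

steps. For example, let $x_1$ be uniform in a ball of radius $\rho\le1$ that lies in $\Omega$ and is centered at any unit vector. Then $\beta=n\log(2/\rho)$ will do, so a very small perturbation of any interior starting vector is enough.

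*Proof of (a).* We use the identity behind Ruhe's proof, with an error term added. If $Vq=Cd+e$, then expansion gives

$$(C(d-q),d-q)=(Cd,d)-(Sq,q)+2(e,q). \tag{2.7}$$

Take $d=x_s$, $q=p_s$ and $e=0$. This shows that $x_{s+1}\ne0$, since otherwise $p_s=0$ and $x_s=0$. It also gives

$$\Delta_s:=\mu_s-\mu_{s+1}\ge \|p_s\|^2/(L\|x_{s+1}\|^2).$$

Thus $F_s$ maps $\Omega$ into itself. From $\|x_{s+1}\|\le\|x_s\|+\|p_s\|$ we get

$$\|p_s\|\le2\sqrt{L\Delta_s}\,\|x_s\|\qquad\text{if }\Delta_s\le1/(4L). \tag{2.8}$$

The residual $r_s=\|C(\mu_s)x_s\|/\|x_s\|$ is at most $\min\{1,L\|p_s\|/\|x_s\|\}$. Hence $r_s^2\le4L^3\Delta_s$, whatever the size of $\Delta_s$.

If $\lambda_i\le\mu_s\le\lambda_{i+1}$, then $(A-\lambda_iI)(A-\lambda_{i+1}I)\ge0$ gives Temple's inequality $r_s^2\ge(\mu_s-\lambda_i)(\lambda_{i+1}-\mu_s)$. Therefore

$$\tfrac12g\operatorname{dist}(\mu_s,\operatorname{spec}A)\le r_s^2\le4L^3\Delta_s. \tag{2.9}$$

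It follows that the limit $\mu_\infty$ is an eigenvalue. Once $\mu_s-\mu_\infty\le g/2$, this difference is multiplied by at most $1-g/(8L^3)$ in each step. If $\mu_s\le g/2$, then $\mu_\infty=0$, which gives the stated rate. By (2.8), $\sum\|p_s\|/\|x_s\|<\infty$. Hence $x_s$ has a nonzero limit, and its residual vanishes. ∎

## 3. Passage through an Interval

Only (2.2) is used in this section. We fix the constants

$$a=\frac1{64L^3},\qquad K=1000L^6,\qquad \kappa=\frac a{50K},\qquad \gamma=\frac{ag}2,\qquad \theta=\kappa\gamma .$$

All intervals of Rayleigh quotients are open on the left, closed on the right, and contained in $(\gamma,\bar\mu]$.

An interval $I'$ is *short for* $\lambda_i$ if

$$|I'|\le\kappa\,(\operatorname{dist}(\lambda_i,I')+\gamma).$$

An interval $I$ of length at most $\kappa$ is *admissible* if there is a $k\ge1$ with the following two properties:

1. $\lambda_k+\gamma\le\inf I$.
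2. For each $i$, the interval $I$ can be divided by $n_i$ cuts into pieces that are short for $\lambda_i$, and $2\sum_{i=1}^n n_i<k$.

Every interval of length at most $\theta$ is admissible, with $k=1$ and no cuts. For large $k$, an admissible interval may contain many eigenvalues.

Fix an admissible $I$ together with its cuts. Divide it into *cells* by making all these cuts, and cutting also at the multiples of $\theta$. There are at most $n+2/\gamma$ cells.

Consider an orbit $x_0,\dots,x_N$ of (2.1) whose Rayleigh quotients $\mu_t$ stay in $I$. It may start at any step $s$, from which we now count time. Its *itinerary* is the sequence of cells containing $\mu_0,\dots,\mu_N$.

Call a pair $(t,i)$ *marked* if $t$ is the time just before or just after a passage from one piece of the $i$th division to another. The marked pairs depend only on the itinerary. Since $\mu_t$ is monotone, there are fewer than $k$ of them.

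The next lemma shows that fewer than $n$ numbers determine the starting vector, up to an exponentially small error. The idea of determining an orbit from finitely many readings is familiar for dissipative equations [6]. Here the exact number of readings is what matters.

**Lemma 1.** *Let $x_t$ and $y_t$, $0\le t\le N$, be orbits that start at the same step and have the same itinerary in $I$. Put $d_t=x_t-y_t$, with components $d_{t,i}$, and $w_t=(1-\gamma)^t$. Then*

$$\frac\gamma2\|d_0\|^2\le2\sum_{i>k}d_{0,i}^2+K\sum_{(t,i)\ \mathrm{marked}}w_td_{t,i}^2+w_N\|d_N\|^2. \tag{3.1}$$

*Proof.* Write

$$\mu_t=\mu(x_t),\quad \nu_t=\mu(y_t),\quad C_t=C(\mu_t),\quad q_t=d_t-d_{t+1},$$

and let $D_t=(\mu_t-\mu_{t+1})+(\nu_t-\nu_{t+1})$. We have $|\mu_t-\nu_t|\le\theta$. Each of the two decrements in $D_t$ is at most $\kappa\le1/(8L)$.

*Step 1. The equation for the difference.* Subtracting the two recurrences gives

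$$V(\mu_t)q_t=C_td_t+e_t,\qquad e_t=(\mu_t-\nu_t)\bigl(V_B(y_t-y_{t+1})-y_t\bigr).$$

By (2.8), $\|e_t\|\le2L|\mu_t-\nu_t|\,\|y_t\|$.

If $\|d_t\|>\|y_t\|/2$, then $|\mu_t-\nu_t|\,\|y_t\|\le2\theta\|d_t\|$. Otherwise $(x_t,y_t)\ge\|y_t\|^2/2$ and $\|x_t\|\le\frac32\|y_t\|$. In that case the identity

$$(\mu_t-\nu_t)(x_t,y_t)=\bigl(C(\mu_t)x_t+C(\nu_t)y_t,\ d_t\bigr)$$

gives $|\mu_t-\nu_t|\,\|y_t\|\le3(r_t^x+r_t^y)\|d_t\|$, where $r^x_t$ and $r^y_t$ are the two residuals. By (2.9), in both cases

$$\|e_t\|^2\le288L^5(D_t+\theta^2)\|d_t\|^2. \tag{3.2}$$

*Step 2. An energy inequality.* Put $Q_t=(C_td_t,d_t)$. By (2.7),

$$\begin{aligned}
Q_{t+1}-Q_t&=-(Sq_t,q_t)+2(e_t,q_t)+(\mu_t-\mu_{t+1})\|d_{t+1}\|^2\\
&\le-\frac{\|q_t\|^2}{4L}+2L\|e_t\|^2+2D_t\|d_t\|^2 .
\end{aligned}$$

Using $\|C_td_t\|^2\le2L^2\|q_t\|^2+2\|e_t\|^2$ and (3.2), we obtain

$$Q_{t+1}-Q_t\le-4a\bigl(\|q_t\|^2+\|C_td_t\|^2\bigr)+866L^6(D_t+\theta^2)\|d_t\|^2. \tag{3.3}$$

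We also need

$$-\gamma Q_t\le a\|C_td_t\|^2+4L^3D_t\|d_t\|^2. \tag{3.4}$$

To see this, compare the coefficients of $d_{t,i}^2$, and put $h=\mu_t-\lambda_i$. For $h\le0$ there is nothing to prove. For $h\ge g/2$ we have $\gamma h\le ah^2$. For $0<h<g/2$, the number $h$ is the distance from $\mu_t$ to the spectrum, so (2.9) gives $\gamma h\le4L^3D_t$.

Now

$$w_{t+1}Q_{t+1}-w_tQ_t=w_{t+1}(Q_{t+1}-Q_t)-\gamma w_tQ_t,$$

and $w_t/2\le w_{t+1}\le w_t$. Insert (3.3) and (3.4), sum over $t<N$, and use $|Q_N|\le\|d_N\|^2$. This gives

$$a\sum_{i=1}^n\mathcal E_i\le Q_0+w_N\|d_N\|^2+K\sum_{t<N}w_t(D_t+\theta^2)\|d_t\|^2, \tag{3.5}$$

where

$$\mathcal E_i=\sum_{t<N}w_t\bigl(q_{t,i}^2+(\mu_t-\lambda_i)^2d_{t,i}^2\bigr).$$

The splittings have disappeared from (3.5), so the components can be treated separately.

*Step 3. One component.* Fix $i$, and put

$$\phi_t=w_t^{1/2}|d_{t,i}|,\qquad \psi_t=w_t^{1/2}|q_{t,i}|,\qquad h_t=|\mu_t-\lambda_i| .$$

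Then $\mathcal E_i=\sum_{t<N}(\psi_t^2+h_t^2\phi_t^2)$ and $\phi_{t+1}\le\sqrt{1-\gamma}\,(\phi_t+\psi_t)$. Iterating this bound and applying Young's convolution inequality gives

$$\Bigl(\sum_{t<N}\phi_t^2\Bigr)^{1/2}\le\gamma^{-1/2}\phi_0+2\gamma^{-1}\mathcal E_i^{1/2}.$$

Consequently

$$\gamma^2\sum_{t<N}\phi_t^2\le8\mathcal E_i+2\gamma\phi_0^2, \tag{3.6}$$

$$\sum_{t<N}\bigl((h_t+\gamma)^2\phi_t^2+3\psi_t^2\bigr)\le19\mathcal E_i+4\gamma\phi_0^2. \tag{3.7}$$

Let $I'$ be a piece of the $i$th division, occupied by both orbits at the times $t'\le t\le t''$. Put $\ell=\operatorname{dist}(\lambda_i,I')+\gamma$. At these times $\ell\le h_t+\gamma\le2$. For $t'\le t<t''$ we therefore have

$$\ell(\phi_{t+1}^2-\phi_t^2)\le\ell(2\phi_t\psi_t+\psi_t^2)\le(h_t+\gamma)^2\phi_t^2+3\psi_t^2 .$$

Since $I'$ is short, $\sum_{t'\le t<t''}D_t\le2|I'|\le2\kappa\ell$. Bounding each $\phi_t^2$ by the maximum over the piece, we find

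$$\sum_{t'\le t<t''}D_t\phi_t^2\le2\kappa\ell\phi_{t'}^2+2\kappa\sum_{t'\le t<t''}\bigl((h_t+\gamma)^2\phi_t^2+3\psi_t^2\bigr).$$

Sum this over the pieces. The term $D_{t''}\phi_{t''}^2$ has been omitted, but $(t'',i)$ is marked whenever $t''<N$. Likewise $(t',i)$ is marked whenever $t'>0$. A marked time thus receives a total coefficient of at most $6\kappa\le1$. For $t'=0$ we use $\ell\le h_0+\gamma$. With (3.6), (3.7) and $\theta=\kappa\gamma$, the result is

$$\sum_{t<N}(D_t+\theta^2)\phi_t^2\le46\kappa\,\mathcal E_i+12\kappa(h_0+\gamma)\phi_0^2+\sum_{t:\ (t,i)\ \mathrm{marked}}\phi_t^2. \tag{3.8}$$

*Step 4. Conclusion.* Insert (3.8) in (3.5). As $46\kappa K\le a$ and $12\kappa K\le\frac14$, the terms $\mathcal E_i$ are absorbed, and

$$0\le\sum_i\Bigl(\lambda_i-\mu_0+\tfrac14\bigl(|\lambda_i-\mu_0|+\gamma\bigr)\Bigr)d_{0,i}^2+K\sum_{\mathrm{marked}}w_td_{t,i}^2+w_N\|d_N\|^2 .$$

For $i\le k$ we have $\mu_0-\lambda_i\ge\gamma$, so the coefficient of $d_{0,i}^2$ is at most $-\gamma/2$. For $i>k$ it is at most $\frac32$. Adding $\frac\gamma2\|d_0\|^2$ to both sides gives (3.1). ∎

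**Lemma 2.** *There is a number $T_*=(n/g)^c$ with the following property. Let $I$ be admissible, or at distance at least $\theta/2$ from the spectrum. For any starting step and any $N\ge T_*$,*

$$\sigma\{x_0:\ \mu_0,\dots,\mu_N\in I\}\le e^{-N/T_*}. \tag{3.9}$$

*Proof.* In the second case, (2.9) shows that the set is empty for $N>16L^3/(g\theta)$.

Now let $I$ be admissible, and let $x_0$ be a point of the set with $\|x_0\|\le1$. By (2.8) and the Cauchy–Schwarz inequality,

$$\|x_t\|\le\exp(2\sqrt{L\kappa t})\le e^{\sqrt t}.$$

Since $\sqrt t\le\gamma t/4+1/\gamma$, it follows that

$$w_t^{1/2}\|x_t\|\le Re^{-\gamma t/4},\qquad R=e^{1/\gamma}. \tag{3.10}$$

An itinerary is determined by the number of times spent in each cell. Hence there are at most $(N+2)^{n+2/\gamma}$ itineraries.

Fix one of them. Record the components $x_{0,i}$ with $i>k$, and the numbers $w_t^{1/2}x_{t,i}$ with $(t,i)$ marked. These are at most $(n-k)+(k-1)=n-1$ numbers, all in $[-R,R]$. Put $\eta=e^{-\gamma N/4}$, and divide their range into at most $(3/\eta)^{n-1}$ boxes of side at most $R\eta$.

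Suppose that two starting vectors have this itinerary and have their records in the same box. By (3.1) and (3.10),

$$\tfrac12\gamma\|d_0\|^2\le(Kn+4)R^2\eta^2 .$$

All the starting vectors belonging to one box therefore lie in a ball of radius $2(Kn/\gamma)^{1/2}R\eta$. Adding the volumes of these balls, we bound the left side of (3.9) by

$$(N+2)^{n+2/\gamma}\bigl(6(Kn/\gamma)^{1/2}e^{1/\gamma}\bigr)^n\,e^{-\gamma N/4}.$$

Since $\gamma=g/(128L^3)$ and $n/g\ge2$, this is at most $e^{-\gamma N/8}$ for $N\ge(n/g)^c$. Enlarging $c$ gives (3.9). ∎

## 4. Rate of Global Convergence

We first show that few intervals are needed.

**Lemma 3.** *If $\bar\mu>\gamma$, then $(\gamma,\bar\mu]$ can be divided into*

$$J\le c\min\{m_0,\ \log(2m)\log(2/g)\}$$

*intervals of length at most $\kappa$, to each of which Lemma 2 applies.*

*Proof.* For the first bound, cut at $\lambda\pm\theta/2$ for each distinct eigenvalue $\lambda\le\bar\mu$, at $\bar\mu-\theta/2$, and at the multiples of $\kappa$. Every piece then has length at most $\theta$, or is at distance at least $\theta/2$ from the spectrum.

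For the second bound, put $z_l=\gamma((1+\kappa)^l-1)$ for $l\ge0$. Let $\mathcal G$ be the set of those $\pm z_l$ that lie in $[-1,1]$, so that $|\mathcal G|\le c\log(2/g)$. Since $z_{l+1}-z_l=\kappa(z_l+\gamma)$, an interval with no point of $\lambda_i+\mathcal G$ in its interior is short for $\lambda_i$.

For each $k=1,2,4,\dots$ with $k\le m$, let

$$X_k=(\lambda_k+\gamma,\ \lambda_{2k}+\gamma]\cap(\gamma,\bar\mu],$$

where $\lambda_{2k}=\infty$ if $2k>n$. These sets partition $(\gamma,\bar\mu]$. We make three kinds of cuts in each nonempty $X_k$.

First, cut at the multiples of $\kappa$.

Second, if $2k<n$, cut at the points of $\lambda_{2k}+\mathcal G$, and at the multiples of $\theta$ in $(\lambda_{2k},\lambda_{2k}+\gamma]$. A piece below $\lambda_{2k}$ is then short for $\lambda_{2k}$, and hence for every larger eigenvalue. A piece above $\lambda_{2k}$ has length at most $\theta$. So we may take $n_i=0$ for all $i>2k$.

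Third, consider the points of $X_k$ that belong to the sets $\lambda_i+\mathcal G$ with $i\le\min(2k,n)$. List them in increasing order, with repetitions. The list has at most $2k|\mathcal G|$ entries. Cut at every $\lceil k/2\rceil$th entry, which makes at most $4|\mathcal G|$ cuts. The interior of each resulting interval contains fewer than $k/2$ entries. Using these entries as its cuts, we get $2\sum n_i<k$.

Thus $X_k$ is divided into at most $5|\mathcal G|+2/\kappa+3$ admissible intervals. There are at most $1+\log_2m$ values of $k$. ∎

To join the intervals, we must know that a step cannot concentrate the distribution of the iterates too much. This needs an argument, because the Jacobian of $F_s$ may vanish even when $H_s$ is nonsingular.

We use the inequality of Brudnyi and Ganzburg [3]. If $\Pi$ is a real polynomial of degree at most $d$ on $\mathbb R^n$, and $E$ is a subset of the unit ball with $\sigma(E)>0$, then

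$$\sup_{\|x\|\le1}|\Pi|\le\bigl(4n/\sigma(E)\bigr)^d\sup_E|\Pi|. \tag{4.1}$$

**Lemma 4.** *Let $F=F_s$. If $H_s(0)$ is nonsingular, then the preimage in $\Omega$ of a null set under $F$ is a null set. If (2.3) holds, then for every measurable cone $X$,*

$$\sigma\{x\in\Omega:\ F(x)\in X,\ \mu(x)-\mu(F(x))\le\kappa\}\le e^{cn}\sigma(X), \tag{4.2}$$

$$\sigma\{x\in\Omega:\ F(x)\in X\}\le e^{cn}\sigma(X)^{1/(8n+4)}. \tag{4.3}$$

*Proof.* The map $F$ is smooth near $\Omega$ and homogeneous of degree one. With all matrices evaluated at $\mu(x)$, and $p=V^{-1}Cx$, differentiation gives

$$F'(x)=V^{-1}\Bigl(H+2\|x\|^{-2}(x-V_Bp)(Cx)^T\Bigr). \tag{4.4}$$

Hence

$$(\det V)^2\det F'=\det V\det H+2\|x\|^{-2}\Bigl(Cx,\ \operatorname{adj}H\,\bigl[(\det V)x-V_B(\operatorname{adj}V)Cx\bigr]\Bigr).$$

The right side has degree at most $2n$ in $\mu$. Therefore

$$\Pi(x)=\|x\|^{4n+2}(\det V)^2\det F'(x)$$

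is a polynomial in $x$ of degree at most $d=4n+2$.

At a unit eigenvector for $\lambda_1$ we have $Cx=0$, so $\Pi$ takes the value $\det V(0)\det H(0)$. If this is nonzero, then $F$ is a local diffeomorphism outside the null set $\{\Pi=0\}$. This proves the first assertion.

Now assume (2.3), and let $y\notin\ker A$. A preimage of $y$ in $\Omega$ has the form $H(\mu)^{-1}V(\mu)y$, where $\mu$ is a root of

$$\chi(\mu)=(C(\mu)z(\mu),z(\mu)),\qquad z(\mu)=\operatorname{adj}H(\mu)\,V(\mu)y .$$

This polynomial has degree at most $2n+1$. Also $\chi(0)\ne0$. Indeed, otherwise $z(0)\in\ker A$, and since $V(0)^{-1}H(0)$ fixes $\ker A$, we would have $y\in\ker A$. So almost every $y$ has at most $2n+1$ preimages in $\Omega$.

Since $\|F(x)\|\le(1+L)\|x\|$, the area formula now gives, for $\tau>0$,

$$\sigma\{x\in\Omega:\ F(x)\in X,\ |\det F'(x)|\ge\tau\}\le(2n+1)(1+L)^n\,\sigma(X)/\tau. \tag{4.5}$$

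If the step decreases $\mu$ by at most $\kappa$, then (2.9) gives

$$2\|x\|^{-2}\bigl|(Cx,H^{-1}(x-V_Bp))\bigr|\le2\sqrt{4L^3\kappa}\;L(1+L^2)\le\tfrac12 .$$

By (4.4), $|\det F'|\ge\frac12L^{-2n}$ at such a point. Thus (4.2) follows from (4.5).

Finally, $\sup_{\|x\|\le1}|\Pi|\ge L^{-2n}$, while $|\Pi|\le L^{2n}|\det F'|$ on the part of $\Omega$ in the unit ball. By (4.1),

$$\sigma\{x\in\Omega:\ |\det F'(x)|<\tau\}\le4nL\,\tau^{1/d}.$$

Add this to (4.5), with $\tau=\sigma(X)^{1/2}$, to obtain (4.3). The case $\sigma(X)=0$ is covered by the first assertion. ∎

*Proof of Theorem 1(b).* Suppose that $\mu_s$ tends to an eigenvalue $\lambda>0$. Then $\lambda\ge g$, and from some step on $\mu_s$ stays in the admissible interval

$$(\lambda-\theta/2,\ \min\{\lambda+\theta/2,\bar\mu\}].$$

For each starting step, the vectors whose orbits stay there forever form a null set, by Lemma 2. By Lemma 4, the corresponding vectors $x_1$ also form a null set. Take the union over the steps and over $\lambda$. ∎

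*Proof of Theorem 1(c).* We may assume $\bar\mu>\gamma$, since otherwise the set in (2.4) is empty. Let $\gamma=b_0<b_1<\dots<b_J=\bar\mu$ be the division in Lemma 3, and define the cones

$$Y_j(s,N)=\{x\ne0:\ \mu(x)\le b_j,\ \ \mu(F_{s+N-1}\circ\dots\circ F_s(x))>\gamma\}.$$

Let $c_1$ be a constant valid in both (4.2) and (4.3), and put

$$\Gamma=(16n+8)\bigl(3(c_1n+1)T_*+2\bigr)\le(n/g)^c .$$

We prove by induction on $j$ that

$$\sigma(Y_j(s,N))\le e^{-N/\Gamma^j}\qquad\text{for all }s\text{ and all }N\ge\Gamma^j. \tag{4.6}$$

For $j=0$ the cone is empty. Let $j\ge1$, and put

$$u=N/\Gamma^j\ge1,\qquad N_1=\lceil T_*(u+1)\rceil\le3T_*u\le N/2 .$$

By Lemma 2, the vectors whose Rayleigh quotients stay in $(b_{j-1},b_j]$ for $N_1$ steps have measure at most $e^{-u-1}$.

For every other vector of $Y_j(s,N)$ there is a first time $t\le N_1$ at which the Rayleigh quotient is at most $b_{j-1}$. The iterate at that time lies in $Y_{j-1}(s+t,N-t)$. By induction, this cone has measure at most $e^{-\Gamma u/2}$.

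If $t\ge1$, pull this cone back to the start. Use (4.3) for the last of the $t$ steps. Use (4.2) for the others, which begin and end in an interval of length at most $\kappa$. The vectors with a given value of $t\geq 0$ therefore have measure at most

$$\exp\bigl(c_1nt-\Gamma u/(16n+8)\bigr).$$

The sum over $0\le t\le N_1$ is at most

$$\exp\bigl((c_1n+1)N_1-\Gamma u/(16n+8)\bigr)\le e^{-2u}\le e^{-u-1}.$$

The two contributions add up to less than $e^{-u}$, which proves (4.6).

Take $j=J$ and $s=1$. Since $\gamma\le g/2$, Lemma 3 gives (2.4) and (2.5). ∎

## 5. Examples

**Example 1.** *SOR with variable orderings and parameters.* Let $B=I$, and let the spectrum of $A$ extend from $0$ to $1$. The conditions can then be checked in the original basis. Write $A=D-E_s-E_s^T$, where $D$ is diagonal and $E_s$ is strictly lower triangular in the ordering used at step $s$. Then

$$V_s=\omega_s^{-1}(D-\mu I)-E_s,\qquad H_s=(\omega_s^{-1}-1)(D-\mu I)+E_s^T,$$

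and $S=(2/\omega_s-1)(D-\mu I)$. Suppose that, for some $\alpha>0$,

$$\bar\mu\le\min_ia_{ii}-\alpha,\qquad \alpha\le\omega_s\le2-\alpha,\qquad |\omega_s-1|\ge\alpha .$$

There are finitely many orderings, so (2.2) and (2.3) hold with some $L$. Almost every start in $\Omega$ therefore leads to $\lambda_1$.

Suppose further that all the orderings are multicolor orderings with at most $\nu$ colors, as for the red–black ordering of a five-point matrix. Then $\|E_s\|\le\nu$, and the inverses of $V_s$ and $H_s$ are Neumann sums with at most $\nu$ terms. Hence $L$ depends only on $\alpha$ and $\nu$, and the constant in (2.5) does not depend on $n$.

**Example 2.** *Variable nonsymmetric preconditioners.* Return to (1.1), with $A$ positive definite and $\lambda_n\ge2\lambda_1$. Consider

$$x_{s+1}=x_s-W_s^{-1}(A-\mu_sB)x_s,$$

where the prescribed matrices $W_s$ satisfy

$$(W_sv,v)\ge(1+\alpha)(Av,v)\quad\text{for all }v,\qquad \|A^{-1/2}W_sA^{-1/2}\|\le1/\alpha .$$

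Any preconditioners satisfying the usual condition $\|I-W_s^{-1}A\|_A\le\rho<1$ meet these requirements after the correction is damped by the factor $\frac13$.

Apply Theorem 1 to the pencil $(-B,A)$, whose Rayleigh quotient is $\nu=-1/\mu$. The splitting $V_s=-\nu W_s$ is affine in $\nu$, and

$$H_s=(W_s-A+\mu B)/\mu .$$

The symmetric parts of $V_s$, $H_s$ and $V_s+H_s$ are all at least $\min(\alpha,1)A/\mu$. For starts with $\mu_1\le\bar\mu$, the constant $L$ therefore depends only on $\alpha$ and $\bar\mu/\lambda_1$. If these numbers, $m_0$ and $1/g$ remain bounded as a mesh is refined, then $T$ is polynomial in $n$. Here $g$ refers to the pencil $(-B,A)$.

**Example 3.** *Matrices with very small gaps.* Let $B=I$, let the spectrum of $A$ extend from $0$ to $1$, and let $0<\epsilon,\delta\le\frac12$. Add independent random numbers, uniform in $[0,\epsilon]$, to the diagonal of $A$. This keeps the off-diagonal sparsity pattern and moves $\lambda_1$ by at most $\epsilon$.

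We use Minami's estimate, in the form given in [4, Corollary 2.4]. For any symmetric $A$, an interval $I$ contains two or more eigenvalues of the perturbed matrix with probability at most $\frac12(n|I|/\epsilon)^2$.

For $t\le1$, any two points of $[0,\frac32]$ within distance $t$ of each other lie in one of at most $3/t$ fixed intervals of length $2t$. So some gap is at most $t$ with probability at most $6n^2t/\epsilon^2$. After normalization, $g\ge\delta\epsilon^2/(9n^2)$ with probability at least $1-\delta$.

If the splittings of the perturbed matrix satisfy (2.2) and (2.3) with a fixed $L$, then on this event

$$T\le\exp\bigl(c\log^3(n/(\delta\epsilon))\bigr),$$

whatever the spectrum of $A$.

The results have three limitations. Parts (b) and (c) of Theorem 1 do not cover splittings for which $H_s$ is always singular, such as Gauss–Seidel. The theorem does not cover splittings that depend on $x_s$ other than affinely through $\mu_s$, although Ruhe's descent argument allows them. Finally, the constants are far too large to predict practical iteration counts, and we do not know whether (2.5) can be replaced by a polynomial in $n/g$.
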